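# ADMM for separable convex MPC: heavy-tailed iteration counts, and a penalty schedule that removes them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Alternating Direction Method of Multipliers (ADMM) for constrained Model Predictive Control (MPC) problems that are convex and separable into scalar terms once the input nonlinearity is absorbed into the cost. For a class of random hybrid vehicle problems with horizon $N$, and any constant penalty, the probability of needing more than $t$ iterations to reach a tolerance $\epsilon$ is of exact order $N/t$. This holds from a threshold polynomial in $N$ and $\log(1/\epsilon)$ up to $t$ of order $1/\epsilon$. We then show that varying the penalty removes this tail. With a penalty sequence fixed in advance, ADMM in exact arithmetic attains a relative residual of $2^{-p}$ in $O(\chi^2p^2+\chi p^{5/2})$ iterations on every linearly constrained separable convex problem that has a primal-dual solution. Here $\chi$ is a condition number of the constraint matrix alone, and $p\ge\log_2\chi+4$. No smoothness, strong convexity or nondegeneracy is needed. For totally unimodular constraints, which include energy management and network flows, the iteration count is therefore polynomial in the problem size and the number of digits.

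## I. INTRODUCTION

An MPC controller must solve an optimization problem within each sampling interval, so its solver is judged by the slowest instances it meets. ADMM [2] has inexpensive iterations and usually finds an approximate solution quickly, but the time it needs for an accurate solution is hard to predict.

For general convex problems, $O(\epsilon^{-2})$ iterations reduce the residuals to $\epsilon$, and the exponent cannot be improved [3], [4]. On linear and quadratic programs the convergence is eventually linear, but long phases of constant steps can come first [5]. High-probability upper bounds are known for a related method on random linear programs [6].

A common remedy is to vary the penalty parameter. Convergence is preserved if the changes are summable [7], [8], and separate adaptive penalties for each constraint can give superlinear convergence after the active set has been identified [9]. These results do not give a polylogarithmic iteration bound that is uniform in the problem data. Cycles of parameters are also classical for commuting linear operators [10].

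This paper is motivated by the experiments of East and Cannon [1] on random energy management problems for plug-in hybrid electric vehicles (PHEVs). At a tolerance of $10^{-4}$ they found a median of 210 iterations and a 98th percentile of 2374, and they suggested switching to another method when an exact solution is needed. We consider the standard two-block form of their iteration on separable convex problems, and prove three results.

1. With a constant penalty, $O(1/\epsilon+\chi^2\log(1/\epsilon))$ iterations suffice for a relative residual $\epsilon$, where $\chi$ depends only on the constraint matrix.
2. With a prescribed sawtooth sequence of penalties, the count is polynomial in $\chi$ and $\log(1/\epsilon)$, uniformly over costs, bounds, disturbances and initial states.
3. On a convex variant of the random problems of [1], every constant penalty gives a tail of exact order $N/t$, over a range of $t$ that extends to order $1/\epsilon$.

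The closest result to the second is that of Cole, Hertrich, Tao and Végh [13]. Their first order method for linear programs depends polynomially on the dimensions and a condition measure of the matrix, and logarithmically on the other data. It uses an outer loop that fixes variables and modifies the cost. Hinder's bound for a restarted primal-dual method on totally unimodular linear programs [14] grows polynomially with the magnitude of the data. Our result allows arbitrary separable convex costs and changes nothing in ADMM except one scalar. Its proof borrows the ideas of proximity and scaling from combinatorial algorithms [11], [12].

Section II defines the problem, and Section III gives the algorithm and its iteration bounds. Section IV treats random energy management problems, and Section V concludes. The proofs are in the appendix.

## II. PROBLEM DEFINITION

Consider the optimal control problem

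$$
\begin{aligned}
\underset{x,u}{\text{minimize}}\quad& f(x)+g(u)\\
\text{subject to}\quad& x_{k+1}=A_kx_k+B_kb_k(u_k)+d_k,\\
&\underline x_{k+1}\le x_{k+1}\le\overline x_{k+1},\quad \underline u_k\le u_k\le\overline u_k,
\end{aligned}\tag{1}
$$

for $k=0,\dots,N-1$. The input map $b_k$ acts elementwise, $d_k$ is a known disturbance, and $f$ and $g$ are sums of functions of one scalar variable.

*Input nonlinearity:* Put $v_k=b_k(u_k)$. To each element of $v_k$ assign the least cost of an admissible input that produces it, or $+\infty$ if there is none. Include the state bounds in the state costs as indicator functions. With $w=(v,x)\in\mathbb R^n$, problem (1) becomes

$$
\text{minimize}\ \ \varphi(w)=\sum_{i=1}^n\varphi_i(w_i)\quad\text{subject to}\ \ M(w-\omega)=0, \tag{2}
$$

where $M$ depends only on the matrices $A_k,B_k$, and $\omega$ is any solution of the dynamics.

Section III applies to any problem of the form (2) in which $M$ has full row rank, strictly between $0$ and $n$. Let $V=\ker M$, let $P$ and $Q$ be the orthogonal projectors onto $V$ and $V^\perp$, and let $\Gamma=\{(w,y):y\in\partial\varphi(w)\}$. All norms are Euclidean. The primal and dual residuals of $(w,y)\in\Gamma$ are

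$$r=Q(w-\omega),\qquad s=Py .$$

Thus $w$ solves (2) exactly if $\omega$ is moved by $r$ and the term $s^\top w$ is subtracted from the cost.

**Assumption 1.** Each $\varphi_i$ is closed, proper and convex, and some $(w^*,y^*)\in\Gamma$ has $r=s=0$.

The convexity requirement on an input holds, for example, if its cost is convex and nondecreasing and its input map is concave and strictly increasing. Reformulations of this kind are used for PHEVs in [15]. Problems that remain nonconvex in $v$ are not covered here.

*Condition number:* For a positive diagonal matrix $D$ let $\Pi_D=DM^\top(MDM^\top)^{-1}M$. The Dikin–Stewart–Todd condition number is

$$
\chi=\sup_D\|\Pi_D\|=\max_{\mathcal B}\|M_{\mathcal B}^{-1}M\|, \tag{3}
$$

where $M_{\mathcal B}$ ranges over the nonsingular square matrices formed from columns of $M$. See [16], [17] for its finiteness and for the second equality. We have $\chi\ge1$.

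If $M$ is totally unimodular, the entries of $M_{\mathcal B}^{-1}M$ are $0$ or $\pm1$, so $\chi\le n$. For general dynamics, $\chi$ can grow exponentially with $N$.

## III. ADMM ALGORITHM

Introduce a copy $a$ of $w$ that satisfies the linear constraint. One ADMM iteration with penalty $\sigma>0$ is

$$
\begin{aligned}
a^{j+1}&=\omega+P(w^j-y^j/\sigma-\omega),\\
w_i^{j+1}&=\arg\min_{w_i}\ \varphi_i(w_i)+\tfrac\sigma2\,(w_i-a_i^{j+1}-y_i^j/\sigma)^2,\\
y^{j+1}&=y^j+\sigma(a^{j+1}-w^{j+1}).
\end{aligned}\tag{4}
$$

These are the subproblems of [1], with the inputs and states updated together. A fixed ratio between the two penalties of [1] corresponds to a change of units for $x$. The matrix $P$ does not depend on $\sigma$, so changing the penalty requires no new factorization. The multiplier $y$ is kept when $\sigma$ changes.

Every iteration produces a point of $\Gamma$, so we take $(w^0,y^0)\in\Gamma$. Fix a nominal penalty $\rho>0$ and define

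$$
R(\sigma)=\big(\|r\|^2+\|s\|^2/\sigma^2\big)^{1/2},\qquad Z_j=\|w^j-w^*+(y^j-y^*)/\rho\| .
$$

Let $R_j$ be the value of $R(\rho)$ at iterate $j$, and let $T(\epsilon)$ be the first $j$ with $R_j\le\epsilon$.

**Theorem 1.** *Under Assumption 1, with the constant penalty $\sigma=\rho$ and $0<\epsilon<Z_0$,*

$$T(\epsilon)\le 8Z_0/\epsilon+33\chi^2\lceil\log_2(Z_0/\epsilon)\rceil .$$

Section IV shows that the order $1/\epsilon$ is attained even for a fixed matrix and strongly convex input costs.

To remove this term, choose an integer $p\ge\log_2\chi+4$ and set

$$m=\lceil1600\chi^2+20\chi\sqrt p\,\rceil .$$

*Penalty schedule:* For $i=1,\dots,p$, put $\rho_i=32^i\rho$ and perform

- a) $m$ iterations with $\sigma=\rho_i$, followed by
- b) $5pm$ iterations with $\sigma=\rho_i(1+1/m)^{-l}$, for $l=0,\dots,5pm-1$.

**Theorem 2.** *Under Assumption 1, the last iterate of this schedule satisfies*

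$$R(\rho)\le2^{-p}Z_0 .$$

*The number of iterations is $pm(5p+1)=O(\chi^2p^2+\chi p^{5/2})$. The same holds if $\chi$ is replaced throughout by any upper bound.*

The schedule uses no information about $\varphi$, $\omega$ or the iterates. Phase a) reduces the primal residual. Phase b) then reduces the dual residual, slowly enough to preserve that progress.

For totally unimodular $M$ the count is $O(n^2p^2+np^{5/2})$. This covers minimum cost flow and transportation problems with arbitrary convex arc costs, subject to Assumption 1.

The factor $\chi^2$ is necessary. For each $\chi\ge\sqrt2$ there is a problem on which any sequence of penalties fixed in advance needs at least $\chi^2(p-\log_2\chi)$ iterations to give this guarantee (Appendix B).

## IV. APPLICATION TO PHEV SUPERVISORY CONTROL

Let $x_k$ be the battery charge, $v_k$ the controlled change in charge, and $c_k(v_k)$ the fuel needed to produce it. In normalized units the problem is

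$$
\begin{aligned}
\text{minimize}\quad&\sum_{k=0}^{N-1}c_k(v_k)\\
\text{subject to}\quad&x_{k+1}=x_k+v_k+d_k,\quad |v_k|\le1,\quad 0\le x_{k+1}\le C,
\end{aligned}\tag{5}
$$

with $C\ge1$ and $x_0\in[0,C]$. Here $M=[\Psi\ \ {-I}]$, where $\Psi$ is the lower triangular matrix of ones. This matrix is totally unimodular, so $\chi\le\sqrt2N$.

**Assumption 2.** The $d_k$ are independent and uniform on $[-\frac12,\frac12]$. The $c_k$ are independent, identically distributed, and independent of the $d_k$. There are constants $\mu,L>0$ and $\theta_1<\theta_2$ such that:

- a) $\mu\le c_k''\le L$ and $|c_k'|\le L$ on $[-1,1]$;
- b) a stage is *cheap*, meaning $c_k'(1)<\theta_1$, with positive probability, and *dear*, meaning $c_k'(-1)>\theta_2$, with positive probability.

An example is $c_k(v)=\alpha_{2,k}v^2+\alpha_{1,k}v$ with independent coefficients uniform on $[0.01,0.1]$ and $[0,1]$, respectively. This model differs from the experiment in [1] in that demand enters additively and every instance is convex.

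The input $v_k=-d_k$ is feasible and the constraints define a polytope, so Assumption 1 holds. We start from $w^0=0$, with $y^0$ equal to $c_k'(0)$ in the input coordinates and zero in the state coordinates.

### A. Variation of iteration count with $\epsilon$

**Theorem 3.** *Suppose that Assumption 2 holds and that the penalty is any constant $\rho>0$. There are $\kappa,K>0$, depending only on $\rho$, $C$ and the law of $c_k$, such that for $N\ge5\lceil C\rceil+2$, $0<\epsilon\le\frac14$ and integer $t$,*

$$
\begin{aligned}
\Pr\{T(\epsilon)>t\}&\ge\kappa\min\{1,N/t\}&&\text{if }\ 1\le t\le\kappa/\epsilon,\\
\Pr\{T(\epsilon)>t\}&\le KN/t&&\text{if }\ t\ge K\big(N^4+N^2\log(1/\epsilon)\big).
\end{aligned}
$$

For fixed $N$, the median count is therefore $O(\log(1/\epsilon))$, whereas the worst count is of order $1/\epsilon$.

The slow instances contain a run of saturated inputs that comes within a small margin $\delta$ of joining two contacts with the state bounds. The optimal multipliers jump when this margin changes sign, and ADMM needs of order $1/\delta$ iterations to distinguish the two signs.

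### B. Variation of computation with horizon length

Taking $t=N$ shows that, when $\epsilon\le\kappa/N$, more than $N$ iterations are needed with probability at least $\kappa$. Hence no constant penalty gives a linear convergence bound that is uniform in the horizon.

Appendix C shows that $Z_0=O(\sqrt N)$ for every instance. With the schedule of Theorem 2, every instance therefore reaches the tolerance $\epsilon$ in

$$O\big(N^2\log^{5/2}(N/\epsilon)\big)$$

iterations. Each iteration needs a tridiagonal solve and $2N$ scalar minimizations.

## V. CONCLUSIONS

On the convex random energy management problems considered here, the iteration count of ADMM has a power-law tail for every constant penalty. For every separable convex problem with a primal-dual solution, a prescribed sequence of penalties gives a count polynomial in $\chi$ and the number of digits.

The analysis assumes exact arithmetic, and the penalties span a range of $2^{O(p)}$. The constants have not been optimized, and no claim is made about practical speed. The effect of rounding errors and the best exponent of $p$ remain open.

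## APPENDIX

### A. Optimality

For every positive diagonal $D$,

$$
\|q\|\le\chi\|Qq\|\ \ \text{for }q\in DV^\perp,\qquad \|q\|\le\chi\|Pq\|\ \ \text{for }q\in D^{-1}V. \tag{6}
$$

Indeed, $q=\Pi_DQq$ in the first case and $q=(I-\Pi_D^\top)Pq$ in the second, and a nontrivial projector has the same norm as its complement.

The following lemma combines the primal residual of one point with the dual residual of another. It is a quantitative form of classical existence and proximity results for separable problems [18], [11]. It is the only place where separability enters the proofs of Theorems 1 and 2.

**Lemma 1.** *Let $(w',y'),(w'',y'')\in\Gamma$ have residuals $(r',s')$ and $(r'',s'')$. Then some $(w,y)\in\Gamma$ has residuals $(r',s'')$ and satisfies*

$$\|w-w''\|\le\chi\|r'-r''\|,\qquad\|y-y'\|\le\chi\|s'-s''\| .$$

*Proof.* Suppose first that each $\partial\varphi_i$ is a function on $\mathbb R$ whose difference quotients lie in $[\tau,1/\tau]$, for some $\tau\in(0,1)$. Let $w$ minimize $\varphi(w)-w^\top y''$ over $w'+V$, and put $y=\nabla\varphi(w)$. Then $w-w'\in V$ and $y-y''\in V^\perp$, so the residuals are $(r',s'')$.

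By separability, $w-w''$ is a positive diagonal matrix times $y-y''$, and $y-y'$ is a positive diagonal matrix times $w-w'$. Both estimates follow from (6).

In general, apply the map $(w,y)\mapsto(w+\tau y,\,y+\tau w)$ to $\Gamma$ and to the two given points. By maximal monotonicity of $\partial\varphi_i$, the image of $\Gamma$ is a graph of the kind just treated. The points obtained on these graphs are bounded as $\tau\to0$, by the two estimates. Since $\Gamma$ is closed, any limit point has the required properties. ∎

### B. Convergence

We begin with standard identities (see [19]). For penalty $\sigma$, put $z=w+y/\sigma$ and $F=r+s/\sigma$, so that $\|F\|=R(\sigma)$. A superscript $+$ denotes the next iterate. Iteration (4) gives $z^+=z-F$, or equivalently

$$P(w^+-w)=-s^+/\sigma,\qquad Q(y^+-y)=-\sigma r^+. \tag{7}$$

Let $\Delta$ denote the difference between two points of $\Gamma$. Then $\Delta w^\top\Delta y\ge0$, so $\|\Delta z\|\ge\max\{\|\Delta w\|,\|\Delta y\|/\sigma\}$. Expanding the products gives

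$$
\Delta z^\top\Delta F=\|\Delta F\|^2+\Delta w^\top\Delta y/\sigma,\qquad
\|\Delta z^+\|^2\le\|\Delta z\|^2-\|\Delta F\|^2. \tag{8}
$$

Applied to consecutive iterates, this yields

$$\|F^+\|^2\le\|F\|^2-\delta^2,\qquad\delta:=\|F^+-F\|. \tag{9}$$

With the constant penalty $\rho$, it follows that $R_j$ and $Z_j$ are nonincreasing and that $R_j\le Z_j$.

Now fix a *reference point* $(\bar w,\bar y)\in\Gamma$ with residuals $(0,\bar s)$, and put $\bar\varphi(w)=\varphi(w)-\bar s^\top w$. Define

$$
G=\bar\varphi(w)-\min_{w+V}\bar\varphi,\qquad X=\|P(w-\bar w)\|,\qquad \alpha=\|s^+\|/\sigma,\qquad e=\|\bar s\|/\sigma .
$$

Thus $G$ measures suboptimality among points that have the same constraint violation as $w$.

**Lemma 2.** *At each point of $\Gamma$ the minimum defining $G$ is attained, and*

$$0\le G\le(s-\bar s)^\top(w-\bar w)+\chi\|s-\bar s\|\,\|r\|, \tag{10}$$

$$G^+/\sigma+\tfrac12\|r^+\|^2\le G/\sigma+\tfrac12\|r\|^2-\alpha^2+e\alpha+\chi(\alpha+\delta+e)\delta, \tag{11}$$

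$$\tfrac12(X^+)^2+G^+/\sigma\le\tfrac12X^2+\chi(\alpha+e)\|r^+\|+eX^+. \tag{12}$$

*Proof.* Lemma 1 gives $(\hat w,\hat y)\in\Gamma$ with residuals $(r,\bar s)$ such that

$$\|\hat w-\bar w\|\le\chi\|r\|,\qquad \|\hat y-y\|\le\chi\|s-\bar s\|.$$

The subgradient $\hat y-\bar s$ of $\bar\varphi$ lies in $V^\perp$, so $\hat w$ attains the minimum. By convexity, $G\le(s-\bar s)^\top(w-\hat w)$, which gives (10).

Construct $\hat w^+$ in the same way from the next iterate. The subgradient inequalities at $w^+$ and at $\hat w$, followed by (7), give

$$
\begin{aligned}
G^+-G&\le(y^+-\bar s)^\top(w^+-w)-(\hat y-\bar s)^\top(\hat w^+-\hat w)\\
&=-(s^+-\bar s)^\top s^+/\sigma+(y^+-\hat y)^\top(r^+-r)\\
&=-(s^+-\bar s)^\top s^+/\sigma-\sigma(r^+)^\top(r^+-r)+(y-\hat y)^\top(r^+-r).
\end{aligned}
$$

We have $2(r^+)^\top(r^+-r)\ge\|r^+\|^2-\|r\|^2$, $\|r^+-r\|\le\delta$ and $\|s-\bar s\|/\sigma\le\alpha+\delta+e$. Dividing by $\sigma$ gives (11).

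Finally, (7) implies $X^2\ge(X^+)^2+2(s^+)^\top(w^+-\bar w)/\sigma$. Applying (10) at the new iterate gives (12). ∎

*Proof of Theorem 1.* By scaling and translation, assume $\rho=1$ and $\omega=0$. Use $(w^*,y^*)$ as the reference point, so that $e=0$. In (11),

$$-\alpha^2+\chi(\alpha+\delta)\delta\le-\tfrac12\alpha^2+\tfrac32\chi^2\delta^2 .$$

Summing over the iterations and using (9) and (10), we obtain

$$
\tfrac12\sum_{j\ge1}\|s^j\|^2\le(s^0)^\top(w^0-w^*)+\chi\|r^0\|\|s^0\|+\tfrac12\|r^0\|^2+\tfrac32\chi^2R_0^2 .
$$

The iteration reads $w^++y^+=Pw+Qy$. Both it and (6) are unchanged when $(w,V,\varphi)$ is interchanged with $(y,V^\perp,\varphi^*)$, where $\varphi^*$ is the convex conjugate. The same inequality therefore holds with $r,s$ interchanged and $w,y$ interchanged.

Add the two inequalities. Their inner product terms sum to $(w^0-w^*)^\top(y^0-y^*)$, which is at most $Z_0R_0-R_0^2$ by (8). Hence

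$$\sum_{j\ge1}R_j^2\le2Z_0R_0+8\chi^2R_0^2 .$$

This bound can be applied from any iterate. Since $R_j$ is nonincreasing,

$$R_j\le\beta\ \ \text{and}\ \ l\ge8Z_j/\beta+32\chi^2\quad\Longrightarrow\quad R_{j+l}\le\beta/2. \tag{13}$$

Apply (13) successively with $\beta=2^i\epsilon$, for $i=\lceil\log_2(Z_0/\epsilon)\rceil,\dots,1$, and use $Z_j\le Z_0$. ∎

Reducing $\sigma$ at a fixed point of $\Gamma$ can increase $R(\sigma)$ by the full reduction factor. The next lemma shows that a slow reduction loses only a constant factor.

**Lemma 3.** *Let $m,\ell$ be positive integers with $m\ge30\chi^2$ and $m^2\ge72\chi^2\ell$, and put $\sigma_l=\sigma_0(1+1/m)^{-l}$. From a point of $\Gamma$, perform $m\ell$ iterations with penalties $\sigma_0,\dots,\sigma_{m\ell-1}$. Suppose that $\|\bar s\|\le\sigma_{m\ell}U$, and that $R(\sigma_0)\le U$ and $X\le mU$ at the start. Then $R(\sigma_{m\ell})\le12U$ at the end.*

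*Proof.* At the $l$th iterate define

$$H_l=\frac G{\sigma_l}+\frac12\|r\|^2+\frac m{12}R(\sigma_l)^2+\frac{X^2}{2m}.$$

After the step with penalty $\sigma_l$, replacing $\sigma_l$ by $\sigma_{l+1}$ increases this expression by at most $G^+/(m\sigma_l)+\alpha^2/4$. Add (11), $m/12$ times (9), and $1/m$ times (12). The term $G^+/(m\sigma_l)$ cancels, leaving

$$
\begin{aligned}
H_{l+1}-H_l\le{}&-\tfrac34\alpha^2+\alpha\big(e+\chi\delta+\chi\|r^+\|/m\big)+\big(\chi-\tfrac m{12}\big)\delta^2\\
&+e\big(\chi\delta+\chi\|r^+\|/m\big)+eX^+/m .
\end{aligned}
$$

Use $\alpha q\le\alpha^2/4+q^2$ on the three products with $\alpha$, and $eq\le(e^2+q^2)/2$ on the two bracketed products with $e$. The resulting coefficient of $\delta^2$ is at most $\frac52\chi^2-m/12\le0$. Therefore

$$H_{l+1}-H_l\le2e^2+\frac{3\chi^2}{2m^2}\|r^+\|^2+\frac{eX^+}m .$$

Let $\hat H=\max_lH_l$, so that $\|r^+\|^2\le12\hat H/m$ and $X^+\le(2m\hat H)^{1/2}$. The values of $e$ form a geometric sequence, with $\sum e\le mU$ and $\sum e^2\le mU^2/2$. Summing up to the index that attains $\hat H$ gives

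$$
\hat H\le H_0+mU^2+\frac{18\chi^2\ell}{m^2}\hat H+U\sqrt{2m\hat H}\le H_0+3mU^2+\tfrac12\hat H .
$$

By (10),

$$H_0\le\big[2(m+\chi)+\tfrac12+\tfrac m{12}+\tfrac m2\big]U^2\le3mU^2 .$$

Hence $\hat H\le12mU^2$, and $R(\sigma_{m\ell})^2\le12\hat H/m\le144U^2$. ∎

*Proof of Theorem 2.* Put $\rho_0=\rho$, $\beta_i=2^{-i}Z_0$ and $E=(1+1/m)^{5pm}\ge32^p$. Since $p\ge4$ and $\chi\le2^{p-4}$, the length of one cycle satisfies

$$m(5p+1)\le38\cdot4^pp^{3/2}\le E .$$

We prove by induction that, at the end of cycle $i\ge1$,

$$R(\rho_i/E)\le\beta_i,\qquad\|y-y^*\|\le4\chi\rho_i\beta_i. \tag{14}$$

The second inequality also holds at the initial point, with $i=0$. Consider cycle $i$ and write $\beta=\beta_{i-1}$. The argument has three steps.

i) *Reference point.* For $i=1$ take $(\bar w,\bar y)=(w^*,y^*)$. For $i>1$, apply Lemma 1 to the solution and the current iterate, in that order. In both cases the reference point has zero primal residual, and

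$$\|w-\bar w\|\le\chi\beta,\qquad\|\bar y-y^*\|\le\chi\|\bar s\|,\qquad\|\bar s\|\le\frac{\rho_i\beta}{32E}.$$

Let $Y=\|\sigma(w-\bar w)+y-\bar y\|$. At the start of the cycle,

$$Y\le\big(1+\tfrac18+\tfrac1{32}\big)\chi\rho_i\beta .$$

An iteration moves the reference point by $\|\bar s\|/\sigma$ in the variable $z$, so by (8) it increases $Y$ by at most $\|\bar s\|$. Reducing $\sigma$ cannot increase $Y$, because $(w-\bar w)^\top(y-\bar y)\ge0$. There are at most $E$ iterations in the cycle, so throughout it

$$Y\le\tfrac54\chi\rho_i\beta. \tag{15}$$

ii) *Phase a).* Compare the iterates with those started at the reference point, which satisfy $\|F\|\le\|\bar s\|/\rho_i$ by (9). By (8) and (15), the squared differences $\|\Delta F\|^2$ sum to at most $(\frac54\chi\beta)^2$. Taking the smallest of the $m$ terms and using (9), we find that at the end of this phase

$$R(\rho_i)\le\frac\beta{32E}+\frac{5\chi\beta}{4\sqrt m}\le\frac\beta{24}.$$

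Also $X\le\frac54\chi\beta\le m\beta/24$, by (15).

iii) *Phase b).* Lemma 3 applies with $\ell=5p$ and $U=\beta/24$, and gives $R(\rho_i/E)\le\beta/2=\beta_i$. Moreover,

$$\|y-y^*\|\le Y+\chi\|\bar s\|\le2\chi\rho_i\beta=4\chi\rho_i\beta_i .$$

This proves (14). Since $\rho_p/E\le\rho$, the last iterate satisfies $R(\rho)\le R(\rho_p/E)\le2^{-p}Z_0$. The proof used only (6) and $\chi\ge1$, so it holds for any upper bound on $\chi$. ∎

*Necessity of the factor $\chi^2$.* Let $M=[\sin\vartheta\ \ {-\cos\vartheta}]$ with $0<\vartheta\le\pi/4$, so that $\chi=1/\sin\vartheta$. Let $\omega=0$, and let $\varphi$ be the indicator function of $\{w_2=0\}$.

An iteration multiplies $(w_1,y_2/\sigma)$ by $\cos\vartheta$ times a rotation. As a map of $(w_1,y_2/\rho)$ it therefore has determinant $\cos^2\vartheta$, whatever the penalty. A product of $j$ such maps has norm at least $\cos^j\vartheta$. Since $R_j=Z_j/\chi$, some initial point has

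$$R_j\ge\chi^{-1}(1-\chi^{-2})^{j/2}Z_0\ge\chi^{-1}2^{-j/\chi^2}Z_0 .$$

Hence the guarantee $R_j\le2^{-p}Z_0$ requires $j\ge\chi^2(p-\log_2\chi)$.

### C. Distribution of the iteration count

For problem (5), take $\omega=(-d,x_0\mathbf 1)$. Write $y=(\lambda,\nu)$, pairing $\lambda_k$ with $v_k$ and $\nu_k$ with $x_k$, and set $\lambda_N=0$. Let $\pi_k(\theta)$ minimize $c_k(v)-\theta v$ on $[-1,1]$. This function is nondecreasing in $\theta$. At every point of $\Gamma$,

$$v_k=\pi_k(\lambda_k),\qquad\nu_k<0\Rightarrow x_k=0,\qquad\nu_k>0\Rightarrow x_k=C .$$

For an interval $I=\{k_1,\dots,k_2-1\}$ of stages, and for $1\le k\le N$,

$$
\Big|x_{k_2}-x_{k_1}-\sum_{l\in I}(v_l+d_l)\Big|\le\sqrt{|I|+2}\,\|r\|,\qquad|\nu_k-\lambda_k+\lambda_{k-1}|\le\sqrt3\,\|s\|. \tag{16}
$$

These follow by taking the inner product of $w-\omega$ with a vector of $V^\perp$, and of $y$ with a vector of $V$, each having entries $0,\pm1$. Constants in $O(\cdot)$ below depend only on $\rho$, $C$ and the law of $c_k$.

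*Proof of Theorem 3.* Steps i) and ii) give the lower bound, and steps iii) to v) give the upper bound.

i) *A jump in the multipliers.* Put $h=\lceil C\rceil$, $n_0=5h+2$ and $\gamma=(\theta_2-\theta_1)/4$. Consider a block of $n_0$ stages consisting of $2h+1$ dear stages, then $h$ cheap stages, then $2h+1$ dear stages. Define

$$S=\sum_{\text{cheap}}(1+d_k)-C,\qquad\lambda_{\min}=\min_{\text{cheap}}\lambda_k .$$

Suppose that a point of $\Gamma$ has $R(\rho)\le\epsilon$, where

$$\sqrt{n_0+2}\,\epsilon<\delta\le\tfrac12,\qquad\sqrt3\,n_0\rho\epsilon\le\gamma. \tag{17}$$

We claim that

$$S\ge\delta\ \Rightarrow\ \lambda_{\min}\le\theta_1,\qquad S\le-\delta\ \Rightarrow\ \lambda_{\min}\ge\theta_1+\gamma. \tag{18}$$

If $S\ge\delta$ and $\lambda_{\min}>\theta_1$, then every cheap input equals $1$. By (16) the charge rises by more than $C$, which is impossible.

Now let $S\le-\delta$. Define $\tilde\lambda$ on the block by $\tilde\lambda_k-\tilde\lambda_{k-1}=\nu_k$, with $\tilde\lambda=\lambda$ at the first stage. Then $|\tilde\lambda_k-\lambda_k|\le\gamma$ by (16) and (17). Suppose that $\tilde\lambda<\theta_1+2\gamma$ at some cheap stage, and let $I$ be the maximal interval in the block around that stage on which this holds.

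Dear stages in $I$ have $v_k=-1$, so $v_k+d_k\le-\frac12$. By (16), $I$ cannot contain all $2h+1$ stages of either dear group. Both neighbours of $I$ therefore lie in the block, and maximality gives $\nu_{k_1}<0<\nu_{k_2}$. Thus $x_{k_1}=0$ and $x_{k_2}=C$. But $\sum_I(v_k+d_k)\le C+S\le C-\delta$, which contradicts (16). This proves (18).

ii) *Pairing of instances.* Put $\delta=\kappa_0/t$, where $\kappa_0$ is a small constant with $4\rho\kappa_0<\gamma$. If $\kappa$ is small enough, (17) holds whenever $1\le t\le\kappa/\epsilon$.

Take $\lfloor N/n_0\rfloor$ disjoint blocks. Let $\mathcal A_i$ be the event that:

- block $i$ has the pattern of step i);
- the disturbances of its first $h-1$ cheap stages lie in a fixed small neighbourhood of $C/h-1\in(-\frac12,0]$;
- $\delta\le|S|\le2\delta$.

For a sufficiently small neighbourhood and $\kappa_0$, all values of the last cheap disturbance that give $|S|\le2\delta$ lie in $[-\frac12,\frac12]$. The events $\mathcal A_i$ are then independent, with a common probability $q\le\frac12$ that is a positive constant times $\delta$.

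Subtracting $2S$ from the last cheap disturbance reverses the sign of $S$. This is a measure-preserving involution of $\mathcal A_i$. It leaves $\Gamma$ and the initial point unchanged, and moves $\omega$ by at most $4\delta$. The maps $z\mapsto z^+$ of the two instances are nonexpansive and differ by a constant vector of norm at most $4\delta$. After $t$ iterations their multipliers therefore differ by at most $4\rho t\delta<\gamma$.

By (18), at least one of the two instances has $R_t>\epsilon$, and hence $T(\epsilon)>t$. It follows that

$$\Pr(\mathcal A_i\cap\{T(\epsilon)>t\})\ge q/2 .$$

Use $n_1=\min\{\lfloor N/n_0\rfloor,\lfloor1/(2q)\rfloor\}$ of the blocks. Bonferroni's inequality gives

$$\Pr\{T(\epsilon)>t\}\ge\tfrac12n_1q-\tfrac12(n_1q)^2\ge\tfrac14n_1q,$$

which is the lower bound.

iii) *Reduction to exact solutions.* Consider an iterate with $R_j\le\beta\le\frac14$. Lemma 1 gives $(\hat w,\hat y)\in\Gamma$ with residuals $(r,0)$ such that $\|\hat w-w^*\|\le\chi\beta$ and $\|\hat y-y\|\le\chi\rho\beta$. This point solves (5) exactly for disturbances $\hat d_k$, and $|\hat d_k|<1$ by (16).

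Any exact solution with disturbances smaller than $1$ in magnitude has $|\lambda_k|\le L$. Indeed, on a maximal interval with $\lambda_k>L$ the charge strictly increases. At its end $\nu_{k_2}=\lambda_{k_2}-\lambda_{k_2-1}<0$, so the battery is empty, which is a contradiction. The case $\lambda_k<-L$ is symmetric. In particular, $Z_0=O(\sqrt N)$.

Since $w-\hat w\in V$ and $\|\Psi\|\le N$, strong convexity gives

$$s^\top(w-\hat w)=(y-\hat y)^\top(w-\hat w)\ge\frac{\mu}{1+N^2}\|w-\hat w\|^2 .$$

Also $\|\hat y-y^*\|\le\sqrt5\,\|\hat\lambda-\lambda^*\|$. Combining these estimates,

$$Z_j=O\big(N^2\beta+\|\hat\lambda-\lambda^*\|\big). \tag{19}$$

iv) *Location of the jumps.* A *saturated path* on $I$ starts from $0$, $C$ or $x_0$ and follows the dynamics with disturbances $d_k$. For some threshold $\theta$, it uses the input $1$ when $\theta>c_k'(0)$ and $-1$ otherwise. Given the costs, there are at most $3(|I|+1)$ choices of starting value and inputs.

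Let $\delta_I$ be the least $\delta$ for which some saturated path on $I$ stays within $\sqrt{|I|+2}\,\delta$ of $[0,C]$ and ends within that distance of $\{0,C\}$. Put $\zeta=L\sqrt{N+2}\,\beta$. We claim that if $|\hat\lambda_k-\lambda_k^*|>6N\zeta$, then $k$ lies in an interval with $\delta_I\le\beta$.

Suppose that $\hat\lambda_k>\lambda_k^*$, the other case being symmetric. Choose $\theta$ between these values, at a distance greater than $\zeta$ from each of the $3N$ numbers $\lambda_l^*$ and $c_l'(\pm1)$. Let $I$ be the maximal interval containing $k$ on which $\lambda_l^*<\theta<\hat\lambda_l$.

By maximality, at the left end $k_1=0$, or $x_{k_1}^*=0$, or $\hat x_{k_1}=C$. At the right end, $x_{k_2}^*=C$ or $\hat x_{k_2}=0$. Hence there are $\xi_1\in\{0,C,x_0\}$ and $\xi_2\in\{0,C\}$ with

$$x_{k_1}^*\le\xi_1\le\hat x_{k_1},\qquad\hat x_{k_2}\le\xi_2\le x_{k_2}^*,$$

while $v_l^*\le\pi_l(\theta)\le\hat v_l$ on $I$. By (16),

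$$
(\hat x_{k_1}-x_{k_1}^*)+\sum_{l\in I}(\hat v_l-v_l^*)+(x_{k_2}^*-\hat x_{k_2})\le\sqrt{|I|+2}\,\beta, \tag{20}
$$

and every term on the left is nonnegative.

If $c_l'(-1)<\theta<c_l'(1)$ for some $l\in I$, the choice of $\theta$ gives $\pi_l(\theta)-v_l^*>\zeta/L$, contradicting (20). The path from $\xi_1$ with inputs $\pi_l(\theta)$ is therefore saturated. By (20), it stays within $\sqrt{|I|+2}\,\beta$ of $x^*$ and ends within that distance of $\xi_2$. This proves the claim.

Since $|\hat\lambda_k-\lambda_k^*|\le2L$, (19) becomes

$$Z_j=O\Big(N^2\beta+\sum_{I:\,\delta_I\le\beta}\sqrt{|I|}\Big).$$

By Theorem 1, $R_j\le\frac18$ after $O(N^2\log N)$ iterations. Now apply (13) at each level $\beta=2^i\epsilon\le\frac14$, and sum the geometric series in $1/\beta$. With $W_I=\sqrt{|I|}/\delta_I$, this gives

$$T(\epsilon)=O\Big(N^2\log(N/\epsilon)+\sum_IW_I\Big). \tag{21}$$

v) *Probability estimate.* Condition on the costs. Choose $n_2=n_2(C)$ such that a sum of $n_2$ disturbances lies in any given interval of length $C+2$ with probability at most $\frac12$.

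If $W_I>\tau\ge N+1$, then some saturated path stays in $[-1,C+1]$ for its first $|I|-1$ steps. Given those steps, its last disturbance lies in a set of measure at most $4(|I|+1)/\tau$. Consequently,

$$\Pr\{W_I>\tau\}\le12(|I|+1)^2\,2^{-\lfloor(|I|-1)/n_2\rfloor}/\tau. \tag{22}$$

Let $\tau\ge N^4$. Call $I$ *short* if $|I|\le\ell_0$ and *long* otherwise, where $\ell_0$ is a sufficiently large constant times $\log\tau$. There are at most $N\ell_0$ short intervals and at most $N^2$ long ones. If $\sum_IW_I>3\tau$, one of the following occurs.

- Some $W_I$ exceeds $\tau$. By (22), this has probability $O(N/\tau)$.
- Some long interval has $W_I>\tau/N^2$. By (22) and the choice of $\ell_0$, this has probability $O(1/\tau)$.
- Two different short intervals both have $W_I>\tau/(N\ell_0)$.

In the last case, each of the two sums $\sum_{k\in I}d_k$ lies in a set of measure $O(N\ell_0^3/\tau)$ determined by the costs. One of the intervals contains a stage that the other does not, so the two sums have a joint density bounded by $1$. A union bound over pairs gives probability $O(N^4\ell_0^8/\tau^2)$, which is $O(N/\tau)$ because $\tau\ge N^4$.

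Thus $\Pr\{\sum_IW_I>3\tau\}=O(N/\tau)$. Taking $\tau$ to be a small constant times $t$ in (21) gives the upper bound. ∎
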